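\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\title{A Sharp Quantitative Level Set Theorem for Hamilton-Jacobi Reachability with Lipschitz Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The level set theorem of Hamilton-Jacobi Reachability says that wherever the value $v$ is positive, every non-anticipative disturbance strategy is defeated by some control signal.
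We determine how many signals this takes in the worst case as $v \to 0$, for 1-Lipschitz payoffs, a fixed horizon, and fixed bounds on the dynamics.
In dimension $n$, a list of $\exp(O(n/v^2))$ signals, chosen before the strategy is known, always suffices.
For every $n \ge 2$, a bilinear game requires $\exp(\Omega(n/v^2))$.
If the disturbance ranges over a convex set in $\R^q$ and enters affinely, with a gain independent of the control, the worst case is $\exp(\Theta(q/v))$.
In both settings we also find, up to constant factors, the worst-case number of rounds of parallel simulation needed to locate a winning signal.
\end{abstract}

\section{Introduction}
Hamilton-Jacobi Reachability (HJR) certifies safety by computing the value of a differential game \cite{Mitchell,Fisac}.
In this game the disturbance player commits to a non-anticipative strategy, and the controller player answers with an open-loop signal.
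Hirsch, McEneaney, Fisac, Tomlin, and Herbert \cite{Hirsch} recently proved that, for convex disturbance velocity sets and a closed set of failure modes, every strategy has a winning answer exactly when the value is positive.
They also showed that a value of zero does not guarantee that a closed target can be reached.

Their proof, which builds on \cite{Varaiya}, uses the compactness of the space of disturbance plans under pointwise convergence, and it yields more than their theorem states.
The plans defeated by a given control signal form an open set.
At a safe state, therefore, \emph{finitely many} signals contain a winning answer to every strategy, so the controller can commit to a finite list before the strategy is chosen.
Compactness does not say how long the list must be as the state approaches the zero level set.

In this work we find how far the theorem can be strengthened in this direction for Lipschitz payoffs.
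We 1) bound the length of the list and the cost of finding a winning signal by simulation, 2) construct games in which these bounds are attained up to constant factors, and 3) show that, for short horizons and suitable path-dependent payoffs, the same exponents occur throughout two broad classes of systems.
The closed-target form of the theorem fails for every system in these classes.

Several earlier results count sampling times or switches.
Extremal aiming achieves accuracy $v$ with $O(v^{-2})$ samples \cite{KS}, and delaying one player's signal is a classical device for separated dynamics \cite{Friedman}.
The closest lower bound we know is that of Chen, Yu, Lawrence, and Karbasi \cite{Chen}.
For the discrete-time version of our bilinear game, they show that accuracy $v$ requires on the order of $v^{-2}$ switches, in every dimension.
We use their potential function and stopping rule.
Their bound does not apply to our question, because a single measurable signal may switch arbitrarily often.
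The answer also differs: the logarithm of the list length grows linearly with the dimension.

Counting control signals is also the basis of feedback entropy and invariance entropy \cite{Nair,Colonius,Tomar}.
Those theories study growth with the horizon, whereas our horizon is fixed and the safety margin vanishes.
The trade-off between rounds and parallel queries has an analogue in convex optimization \cite{Nemirovski}.
Our construction shares with that work the idea of hiding information so that it must be uncovered in sequence.

\section{Setup}
Fix an initial time $t<0$, put $T := -t$, and fix an initial state $x \in \R^n$.
The system is
\begin{equation}\label{eq:dyn}
\dot{\bx}(s) = f(\bx(s),\ba(s),\bb(s)), \qquad \bx(t)=x,
\end{equation}
where the control takes values in a subset $\A$ of a Euclidean space and the disturbance takes values in $\B \subseteq \R^q$.
A payoff $J$ is defined on the continuous paths $[t,0]\to\R^n$, and the failure modes are the paths with $J \le 0$.
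We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the associated uniform norm.

\begin{assumption}\label{as:1}
The sets $\A$ and $\B$ are non-empty and compact, and $f$ is continuous.
\end{assumption}

\begin{assumption}\label{as:2}
Uniformly in the two inputs, $f$ is locally Lipschitz and grows at most linearly in the state.
\end{assumption}

\begin{assumption}\label{as:3}
The payoff $J$ is 1-Lipschitz for $\|\cdot\|_\infty$.
\end{assumption}

The set $\mathcal{X}$ of states visited by solutions of \eqref{eq:dyn} is bounded.
We fix $M>0$ and $L\ge 0$ such that, on $\mathcal{X}$, every $f(\cdot,a,b)$ is bounded by $M$ and is $L$-Lipschitz.
We call the system \textit{additive} if $\B$ is convex and
\[
f(y,a,b) = f_1(y,a) + E(y)b
\]
for some matrix-valued function $E$.

\begin{remark}
In \cite{Hirsch} the sets $f(y,a,\B)$ are convex and $J$ is bounded.
Our upper bound for general systems needs neither condition.
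All of our examples satisfy the first, and their payoffs can be truncated to satisfy the second without changing the game from $x$.
\end{remark}

\subsection{Signals, strategies, and sampled laws}
Let $\mathfrak{A}$ and $\mathfrak{B}$ consist of the measurable maps from $[t,0]$ into $\A$ and $\B$.
We write $\bx^{\ba,\bb}$ for the Carath\'eodory solution of \eqref{eq:dyn}.
A map $\gamma:\mathfrak{A}\to\mathfrak{B}$ is a \textit{non-anticipative strategy} if, for each $s$, controls that agree a.e.\ on $[t,s]$ have images that agree a.e.\ on $[t,s]$.
With $\Gamma$ the set of such maps, the value is
\[
v := \inf_{\gamma\in\Gamma}\ \sup_{\ba\in\mathfrak{A}} J\big[\bx^{\ba,\gamma[\ba]}\big].
\]
We say that $\ba$ \textit{defeats} $\gamma$ if $J[\bx^{\ba,\gamma[\ba]}]>0$.

Given an integer $m\ge1$, let $h:=T/m$ and $s_k:=t+kh$.
The \textit{blocks} are $I_k:=[s_k,s_{k+1})$ for $0\le k<m$, with the final time added to the last block.

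\begin{definition}[Sampled law]
A \textit{sampled law} with $m$ blocks is a map $\alpha:\mathfrak{B}\to\mathfrak{A}$ such that the restriction of $\alpha[\bb]$ to $I_k$ depends only on the a.e.\ class of $\bb$ on $[t,s_k]$.
It is \textit{safe} if $J[\bx^{\alpha[\bb],\bb}]>0$ for all $\bb$.
\end{definition}

Let $\alpha$ be a sampled law, let $\gamma\in\Gamma$, and put $\Phi:=\alpha\circ\gamma$.
If two controls agree on the first $k<m$ blocks, their images under $\Phi$ agree on the first $k+1$.
Hence $\Phi^m$ is constant, and its value $\ba^*$ satisfies
\begin{equation}\label{eq:fixed}
\ba^*=\alpha[\gamma[\ba^*]].
\end{equation}
In particular,
\begin{equation}\label{eq:lawvalue}
v\ge\inf_{\bb\in\mathfrak{B}}J\big[\bx^{\alpha[\bb],\bb}\big].
\end{equation}

\subsection{Description of the two costs}
\begin{definition}[Witness set]
A set $S\subseteq\mathfrak{A}$ is a \textit{witness set} if every $\gamma\in\Gamma$ is defeated by a member of $S$.
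When $v>0$, we denote the least size of a witness set by $N$.
\end{definition}

\begin{definition}[Search]
An \textit{$(R,W)$-search} runs for $R$ rounds against an unknown $\gamma\in\Gamma$.
In each round it submits at most $W$ control signals, chosen using the earlier responses, and receives $\gamma[\ba]$ for each submitted $\ba$.
It \textit{succeeds} if some submitted signal defeats $\gamma$.
A randomized search is a search drawn at random, independently of $\gamma$.
For an integer $W\ge1$, we denote by $R_W$ the least $R$ for which some randomized $(R,W)$-search succeeds with probability at least $1/2$ against every $\gamma$.
\end{definition}

A search knows $f$, $J$, and $x$, and its computation is unrestricted.
Allowing it to end with an untested guess would save at most one round.

\section{Quantitative Level Set Theorem}
We first state the upper bounds and then discuss their meaning for feedback and for planning.
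The proof is given in Section \ref{sec:proof}.

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold and $v>0$.
Let $\rho:=MTe^{LT}/v$.
Then, for every $W\ge1$,
\begin{equation}\label{eq:upper}
\ln N\le 4dm,\qquad R_W\le 1+\frac{5dm}{d+\ln W},
\end{equation}
where one may take
\begin{enumerate}
\item[(i)] $d=n$ and $m=\lfloor 12\rho^2\rfloor+1$ for any system;
\item[(ii)] $d=q$ and $m=\lfloor 12\rho\rfloor+1$ for an additive system.
\end{enumerate}
The bound on $R_W$ is achieved by a deterministic search that always succeeds.
\end{theorem}

Theorem \ref{thm:lower} below supplies matching examples, all with $L=0$.
For $\rho\ge23$, the largest possible costs are therefore as follows, up to absolute constant factors.

\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{l|c|c}
 & $\ln N$ & $R_W$\\ \hline
General, $n\ge2$ & $n\rho^2$ & $1+\dfrac{n\rho^2}{n+\ln W}$\\
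Additive, $q\ge1$ & $q\rho$ & $1+\dfrac{q\rho}{q+\ln W}$
\end{tabular}
\end{center}

\subsection{Interpretation in feedback control}
By \eqref{eq:fixed}, the range of a safe sampled law is a witness set, however fast the law samples.
Thus, if the actuator's signal is determined by a fixed number of bits received during the game, that number is at least $\log_2N$.
In the worst case it is of order $n\rho^2$.
By comparison, $O(n\rho)$ bits describe a whole trajectory to accuracy $O(v)$: one rounds the state to a $v$-net at intervals of $v/M$.
Staying safe can thus require far more information than describing the motion to within the safety margin.

\subsection{Interpretation in sampling-based planning}
A search models a planner that tests batches of open-loop signals in a simulator containing an unknown causal disturbance.
With one test per round, the worst-case number of rounds is of order $\rho^2$ in every dimension $n \ge 2$.
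Batches of $e^n$ tests improve this by at most a constant factor.
To finish in a bounded number of rounds, the planner needs batches of size $\exp(\Omega(n\rho^2))$, even if it randomizes.

\section{Limits of the Level Set Theorem}
We now show that \eqref{eq:upper} cannot be improved beyond its constants.
The second game below is a $d$-dimensional version of the closed-target example in \cite{Hirsch}, with the point target enlarged to an open ball.

\begin{theorem}\label{thm:lower}
Let $d\ge1$ and $\eps>0$, let $\A=\B$ be the closed unit ball of $\R^d$, and start from the origin.
Consider either of the following games.
\begin{enumerate}
\item[(i)] The state is $(\xi,\by)\in\R\times\R^d$, and
\[
\dot\xi=\ba\cdot\bb,\quad \dot\by=\bb,\quad J=\eps+\frac{\xi(0)-|\by(0)|}{\sqrt2}.
\]
In this case let $m:=\lfloor T^2/(256\eps^2)\rfloor$.
\item[(ii)] The state is $\by\in\R^d$, and
\[
\dot\by=\ba+\bb,\quad J=\eps-|\by(0)|.
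\]
In this case let $m:=\lfloor T/(6\eps)\rfloor$.
\end{enumerate}
Then $v=\eps$ and, for every $W\ge1$,
\begin{equation}\label{eq:lower}
\ln N\ge\frac{dm}{4},\qquad R_W\ge\frac{dm}{16(d+\ln W)}.
\end{equation}
\end{theorem}

In (i) we have $n=d+1$, $M=\sqrt2$, and $m=\lfloor\rho^2/512\rfloor$.
In (ii) we have $q=d$, $M=2$, and $m=\lfloor\rho/12\rfloor$.
Together with $R_W\ge1$, this justifies the table above.
Since \eqref{eq:lower} is trivial for $m=0$, we assume $m\ge1$ when proving it.

\subsection{A guessing game}
In each of our examples the disturbance uses a hidden sign vector on every block, and the controller can win only by guessing most of the signs.
The hidden vector depends on all the earlier guesses.
Correcting one guess therefore changes the later signs.

Let $\Sigma:=\{-1,+1\}^d$.
A \textit{labeling} $\lambda$ assigns an element of $\Sigma$ to every word over $\Sigma$ of length less than $m$.
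A word $(\sigma_0,\dots,\sigma_{m-1})$ \textit{reads} the labels
\[
u_k:=\lambda(\sigma_0,\dots,\sigma_{k-1}),\qquad 0\le k<m.
\]
Let $D_k$ be the number of coordinates in which $\sigma_k$ and $u_k$ differ.

\begin{lemma}\label{lem:guess}
Suppose that each labeling $\lambda$ has an associated strategy $\gamma_\lambda\in\Gamma$, and each pair $(\ba,\lambda)$ has an associated word, such that
\begin{enumerate}
\item[(a)] $\sigma_k$ is a function of $\ba$ and $u_0,\dots,u_{k-1}$;
\item[(b)] $\gamma_\lambda[\ba]$ is a function of $\ba$ and $u_0,\dots,u_{m-1}$;
\item[(c)] if $\ba$ defeats $\gamma_\lambda$, then $\sum_kD_k\le dm/8$.
\end{enumerate}
Then \eqref{eq:lower} holds.
\end{lemma}

\begin{proof}
Choose the finitely many labels independently and uniformly, and fix a deterministic $(R,W)$-search.
After each round, reveal every label read by a signal submitted in that round.
By (b), the revealed labels determine the responses, and hence the next submissions.

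Condition on everything revealed before round $j$, and consider one signal submitted in that round.
The words with revealed labels are closed under taking prefixes.
Thus there is an index $k_0\le m$, fixed by the conditioning, such that this signal reads revealed labels for $k<k_0$ and unrevealed labels for $k\ge k_0$.
The unrevealed labels are still independent and uniform.
By (a), the variables $D_k$ with $k\ge k_0$ are then independent and binomial with parameters $(d,1/2)$, so
\[
\mathbb{E}\,e^{2(d/4-D_k)}=\Big(\frac{e^{1/2}+e^{-3/2}}{2}\Big)^d\le1.
\]
Put
\[
Y:=\max_{k_0\le l\le m}\ \sum_{k_0\le k<l}\Big(\frac d4-D_k\Big)\ge0.
\]
The maximal inequality for non-negative supermartingales gives
\begin{equation}\label{eq:ville}
\Pr(Y\ge\tau)\le e^{-2\tau}\quad\text{for all }\tau\ge0,
\end{equation}
and hence $\mathbb{E}\,e^Y\le2$.

For a signal fixed in advance we have $k_0=0$.
By (c), it defeats $\gamma_\lambda$ only if $Y\ge dm/8$, which by \eqref{eq:ville} has probability at most $e^{-dm/4}$.
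A union bound over a witness set gives $N\ge e^{dm/4}$.

Next, let $Y_j$ be the largest $Y$ among the signals of round $j$, or zero if there are none.
The conditional expectation of $e^{Y_j}$ is at most $2W$, so
\[
\mathbb{E}\,e^{Y_1+\dots+Y_R}\le(2W)^R.
\]
Take any submitted signal.
The round in which its $k$th label is first revealed is non-decreasing in $k$.
The indices belonging to round $j$, if any, thus form an interval $[k_0,k_1]$.
Some signal of round $j$ has the same prefix $(\sigma_0,\dots,\sigma_{k_1-1})$.
The first unrevealed index of that signal is $k_0$, and it has the same $D_k$ for $k<k_1$.
Therefore
\[
\sum_{k=k_0}^{k_1}\Big(\frac d4-D_k\Big)\le Y_j+\frac d4.
\]
Summing over the rounds and using (c), we see that success implies $\sum_jY_j\ge dm/8-Rd/4$.
By Markov's inequality, the probability of success is at most
\[
(2W)^R\,e^{Rd/4-dm/8}.
\]
Averaging extends this bound to randomized searches.
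If it is at least $1/2$ and $R\ge1$, then
\[
dm/8\le R\,\big(d/4+\ln(4W)\big)\le2R\,(d+\ln W).\qedhere
\]
\end{proof}

Below, $\sgn$ acts on each coordinate, with $\sgn0:=1$.
If $\sigma_k=-\sgn w$ for some $w\in\R^d$, then $u_k$ agrees with $\sgn w$ in $D_k$ coordinates, so
\begin{equation}\label{eq:signs}
\big|u_k/\sqrt d+w\big|^2\ge D_k/d.
\end{equation}

\subsection{The bilinear game}
\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
The disturbance $\bb\equiv0$ shows that $v\le\eps$.
For $\eta>0$ let $\psi(y):=(|y|^2+\eta^2)^{1/2}$.
Its gradient takes values in $\A$ and is $(1/\eta)$-Lipschitz.
On a grid of any step $h'$, let the control hold the value of $\nabla\psi(\by)$ from the start of each block.
Then, for all $s$,
\begin{equation}\label{eq:track}
\xi(s)\ge\psi(\by(s))-\eta-\frac{Th'}{\eta}\ge|\by(s)|-\eta-\frac{Th'}{\eta}.
\end{equation}
Letting $h'\to0$ and then $\eta\to0$ in \eqref{eq:lawvalue} gives $v=\eps$.

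Put $r:=2\sqrt2\,\eps$.
Given $\ba$ and $\lambda$, we define a signal $\tilde\bb$ and a word one block at a time.
Let $y_k:=\int_t^{s_k}\tilde\bb$.
For $s\in I_k$, let $\mathbf{n}(s)$ be the unit vector along $y_k-r\ba(s)$, or zero if that vector vanishes.
Set
\[
\tilde\bb(s):=\frac12\Big(\mathbf{n}(s)+\frac{u_k}{\sqrt d}\Big),\qquad
\sigma_k:=-\sgn\int_{I_k}\mathbf{n}.
\]
Let $\gamma_\lambda[\ba]$ equal $\tilde\bb$ until $|\by|$ first reaches $r$, and zero afterwards.
The quantities $y_k$ and $u_k$ depend on $\ba$ only through its a.e.\ class on $[t,s_k]$, so $\gamma_\lambda$ is non-anticipative.
Conditions (a) and (b) hold by construction.

To check (c), let $\Psi:=|\by|^2/(2r)-\xi$, so that
\begin{equation}\label{eq:payoffPsi}
\sqrt2\,J=\frac{(r-|\by(0)|)^2}{2r}-\Psi(0).
\end{equation}
Since $u_k/\sqrt d$ is a unit vector, $(y_k-r\ba)\cdot\tilde\bb\ge0$ on $I_k$.
Until the disturbance stops, we therefore have a.e.\ on $I_k$
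\[
r\dot\Psi=(\by-r\ba)\cdot\tilde\bb\ge(\by-y_k)\cdot\dot\by,
\]
and hence
\begin{equation}\label{eq:gain}
\Psi(s)-\Psi(s_k)\ge\frac{|\by(s)-y_k|^2}{2r}.
\end{equation}
As $\Psi$ starts at zero and is constant after stopping, $\Psi\ge0$ throughout.
If $|\by|$ ever reaches $r$, then \eqref{eq:payoffPsi} gives $J\le0$.

Suppose now that $J>0$.
Then the disturbance never stops, $|\by(0)|<r$, and \eqref{eq:payoffPsi} gives $\Psi(0)<r/2$.
By \eqref{eq:signs}, $|y_{k+1}-y_k|^2\ge h^2D_k/(4d)$.
Summing \eqref{eq:gain} over the blocks, we obtain
\[
\sum_kD_k<\frac{4r^2d}{h^2}=\frac{32\eps^2m}{T^2}\,dm\le\frac{dm}{8}.
\]
Thus Lemma \ref{lem:guess} applies.
\end{proof}

\begin{remark}[A half-space obstacle]
The corner in the payoff is not essential.
Let $d=2$ and $T>2\pi$, let $\Omega$ be the rotation by a right angle, and consider the obstacle avoidance game
\[
\dot\xi=\ba\cdot\bb,\quad\dot\by=\Omega\by+\bb,\quad
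J=\eps+\min_s\frac{\xi(s)-\by_1(s)}{\sqrt2}.
\]
In rotating coordinates for $\by$, $\ba$, and $\bb$, the dynamics are those of (i).
Since $J\le\eps$ and \eqref{eq:track} holds at all times, $v=\eps$.
The disturbance can play $\gamma_\lambda$ for a duration $T-2\pi$ and then play zero for one revolution, during which $\by_1$ attains $|\by|$.
Thus \eqref{eq:lower} holds with $m=\lfloor(T-2\pi)^2/(256\eps^2)\rfloor$.
\end{remark}

\begin{remark}[The value function does not determine the cost]
The Hamiltonian of game (i) is
\[
\max_{|a|\le1}\min_{|b|\le1}\,(p_0a+p)\cdot b=|p_0|-\max\{|p_0|,|p|\}.
\]
This is also the Hamiltonian of the additive system $\dot\xi=a_0+b_0$, $\dot y=b$, with $|a_0|\le1$ and $|b_0|+|b|\le1$.
For a bounded Lipschitz terminal payoff, the value function is the unique bounded, uniformly continuous viscosity solution of the Hamilton-Jacobi equation \cite{ES}.
The two systems therefore have the same value function for every such payoff.
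Yet for the truncated payoff of (i), $\ln N$ is of order $\eps^{-2}$ for one system and $O(\eps^{-1})$ for the other.
\end{remark}

\subsection{The additive game}
\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Clearly $v\le\eps$.
On a grid of step $h'$, let the control be zero on the first block, and thereafter minus the average disturbance of the previous block.
Then $|\by(0)|\le h'$, so $v=\eps$ by \eqref{eq:lawvalue}.

Put $\sigma_k:=-\sgn\int_{I_k}\ba$.
Let $\gamma_\lambda$ play $u_k/\sqrt d$ on $I_k$ until the first time $\tau$ at which $|\by|=\eps$, and the unit vector $\by(\tau)/\eps$ afterwards.
This strategy is non-anticipative and satisfies (a) and (b).
After $\tau$, the component of $\by$ along $\by(\tau)$ cannot decrease, so $J\le0$.
Hence $J>0$ requires $|\by|<\eps$ throughout.
In that case \eqref{eq:signs} gives, for every $k$,
\[
h^2D_k/d\le|\by(s_{k+1})-\by(s_k)|^2<4\eps^2\le h^2/9.
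\]
This proves (c), and Lemma \ref{lem:guess} applies.
\end{proof}

\subsection{Other systems}
The two games above are finely balanced, as are the counterexamples in \cite{Hirsch}.
With the path-dependent payoffs that the level set theorem allows, no such balance is needed.

\begin{theorem}\label{thm:universal}
Let $f$ satisfy Assumptions \ref{as:1} and \ref{as:2}, and suppose that one of the following holds at the initial state $x$.
\begin{enumerate}
\item[(i)] We have $\A=\B=[-1,1]$ and $f=g_0+ag_1+bg_2+ab\,g_3$, where $g_1(x),g_2(x),g_3(x)$ are linearly independent. In this case let $\kappa:=2$.
\item[(ii)] The system is additive, $f_1(x,\cdot)$ is non-constant on $\A$, and $b\mapsto E(x)b$ is non-constant on $\B$. In this case let $\kappa:=1$.
\end{enumerate}
Then for every sufficiently small $T$ there are a constant $C>0$ and a 1-Lipschitz payoff $J_0$ of value zero with two properties.
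First, for every $\eps>0$, the game with payoff $J_0+\eps$ satisfies \eqref{eq:lower} with $d=1$ and $m=\lfloor C\eps^{-\kappa}\rfloor$.
Second, some $\gamma\in\Gamma$ forces $J_0<0$ against every control signal.
\end{theorem}

By Theorem \ref{thm:upper}, the exponent $\kappa$ is exact for each of these systems.
In particular, an arbitrarily small term $ab\,g_3$ can double it.
The second property says that a value of zero does not let the controller enforce the closed condition $J_0\ge0$.
For this part we adapt the device of \cite[Sec.~IV-B]{Hirsch}, in which the strategy looks only at the control arbitrarily near the initial time.

\begin{proof}
(i) On a small closed ball about $x$, the matrix $G:=(g_1,g_2,g_3)$ has the Lipschitz left inverse $(G^\top G)^{-1}G^\top$.
Call its rows $\omega_1,\omega_2,\omega_3$, and take $T$ so small that all trajectories stay in the ball.
For a trajectory $\bx=\bx^{\ba,\bb}$ set
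\[
\Lambda_i[\bx]:=\int_t^0\omega_i(\bx)\cdot\big(\dot\bx-g_0(\bx)\big)\,ds.
\]
Then $\Lambda_2=\int\bb$ and $\Lambda_3=\int\ba\bb$.
For two trajectories, $\Lambda_i[\bx]-\Lambda_i[\bx']$ equals $\int\omega_i(\bx)\cdot(\dot\bx-\dot\bx')$ up to an error $O(\|\bx-\bx'\|_\infty)$.
The paths $\omega_i(\bx(\cdot))$ are uniformly bounded and uniformly Lipschitz, so integration by parts bounds this integral by $O(\|\bx-\bx'\|_\infty)$ as well.

Hence, for small $\mu>0$, the functional
\[
J_0:=\mu(\Lambda_3-|\Lambda_2|)/\sqrt2
\]
is 1-Lipschitz on the set of trajectories.
McShane's formula extends it to all continuous paths with the same constant.
As a function of $(\ba,\bb)$, the payoff $J_0+\eps$ is $\mu$ times that of Theorem \ref{thm:lower}(i), with $d=1$ and $\eps/\mu$ in place of $\eps$.
This gives the value and the first property.

For the second property, play $\bb\equiv-1$ if $\ba>0$ a.e.\ on some interval $[t,s]$ with $s>t$, and play $\bb\equiv1$ otherwise.
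This rule is non-anticipative.
In either case $\ba\bb\le0$ on a set of positive measure, so $\Lambda_3<T=|\Lambda_2|$.

(ii) Two proper subspaces cannot cover $\R^n$, so some unit vector $\nu$ makes both $\nu\cdot f_1(x,a)$ and $\nu\cdot E(x)b$ non-constant.
Write
\[
\nu\cdot f(x,a,b)=c_0+\phi(a)+\chi(b),
\]
where $\phi$ has extreme values $\pm\bar\phi$ at points $a^\pm$, and $\chi$ has extreme values $\pm\bar\chi$ at points $b^\pm$.
Put $\eta:=\min\{\bar\phi,\bar\chi\}/3>0$ and $\ell:=\bar\chi-2\eta>0$, and let
\[
\zeta(s):=\nu\cdot(\bx(s)-x)-c_0(s-t).
\]
For small $T$, every trajectory satisfies $|\dot\zeta-\phi(\ba)-\chi(\bb)|\le\eta$ a.e.
Let $-J_0$ be the uniform distance from $\zeta$ to the closed set of $\ell$-Lipschitz functions.
Then $J_0$ is 1-Lipschitz and non-positive.

The action $a^-$ ensures $\dot\zeta\le\ell$, and $a^+$ ensures $\dot\zeta\ge-\ell$.
On a grid of step $h'$, we build a control and an $\ell$-Lipschitz function $\hat\zeta$ with $\hat\zeta(t)=0$.
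On a block that starts with $\zeta\ge\hat\zeta$, play $a^-$ and give $\hat\zeta$ slope $\ell$.
On any other block, play $a^+$ and give $\hat\zeta$ slope $-\ell$.
The difference $\zeta-\hat\zeta$ has bounded speed, and it is non-increasing in the first case and non-decreasing in the second.
It is therefore $O(h')$, and $J_0$ has value zero by \eqref{eq:lawvalue}.

Now let $m:=\lfloor\eta T/(2\eps)\rfloor$ and $\sigma_k:=-\sgn\int_{I_k}\phi(\ba)$.
Let $\gamma_\lambda$ play $b^\pm$ on $I_k$ according as $u_k=\pm1$.
If some $D_k=1$, then
\[
|\zeta(s_{k+1})-\zeta(s_k)|\ge(\bar\chi-\eta)h=(\ell+\eta)h,
\]
so $J_0\le-\eta h/2\le-\eps$.
Lemma \ref{lem:guess} now gives the first property.

For the second, play $\bb\equiv b^-$ if $\phi(\ba)<0$ a.e.\ on some interval $[t,s]$ with $s>t$, and play $\bb\equiv b^+$ otherwise.
In either case $|\dot\zeta|\ge\ell+\eta$ on a set of positive measure, so $J_0<0$.
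\end{proof}

\section{Proof of the Upper Bounds}\label{sec:proof}
We prove Theorem \ref{thm:upper} after three lemmas.
The first reduces it to finding a safe sampled law with a small range.
Its parallel search is a variant of the halving method \cite{Littlestone}.

\begin{lemma}[From laws to searches]\label{lem:search}
If a safe sampled law with $m$ blocks has a finite range $S$, then $N\le|S|$.
Moreover, a deterministic search with $W$ signals per round always succeeds within
\[
\min\Big\{m,\ 1+\frac{\ln|S|}{\ln(W+1)}\Big\}
\]
rounds.
\end{lemma}

\begin{proof}
The fixed point $\ba^*\in S$ in \eqref{eq:fixed} defeats $\gamma$, so $N\le|S|$.
Submitting $\ba$ reveals $\Phi(\ba)$.
Every member of $S$ agrees with $\ba^*$ on the first block.
Starting from any member and iterating $\Phi$, we therefore submit $\ba^*$ by round $m$.

For the other bound, partition $S$ into \textit{cells} of level $k$ according to the restriction to the first $k$ blocks, for each $k\le m$.
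Any two cells are nested or disjoint.
Suppose we know a cell $S'$ containing $\ba^*$; initially $S'=S$.
Call a cell contained in $S'$ \textit{heavy} if it has more than $|S'|/(W+1)$ members.
The inclusion-minimal heavy cells are disjoint, so there are at most $W$ of them.
Submit one member of each.
Every heavy cell, including $S'$, then contains a submitted signal.

Suppose $\ba^*$ was not submitted.
If a submitted $\ba$ agrees with $\ba^*$ on exactly $k$ initial blocks, then $\Phi(\ba)$ agrees with $\ba^*$ on at least $k+1$.
Comparing $\ba$ with $\Phi(\ba)$ thus reveals both $k$ and the cell of level $k+1$ containing $\ba^*$.
For the largest such $k$, this cell contains no submitted signal.
It therefore lies in $S'$ and is not heavy.
Each unsuccessful round thus divides the size of the known cell by at least $W+1$, which proves the bound.
\end{proof}

Next we need a guide, in the sense of \cite{KS}.
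Fix $c<v$.
Call a trajectory of \eqref{eq:dyn} on $[t,s_k]$ \textit{good} if, against every non-anticipative strategy on $[s_k,0]$, some control extends it to a trajectory with payoff greater than $c$.
The trivial trajectory at $k=0$ is good because $c<v$.
At $k=m$, being good means that $J>c$.

\begin{lemma}[Extension of the guide]\label{lem:guide}
Let $\by$ be good on $[t,s_k]$, where $k<m$, and let $\beta:\A\to\B$ be Borel.
Then there is a control $\hat\ba$ on $I_k$ such that the extension of $\by$ under $(\hat\ba,\beta\circ\hat\ba)$ is good.
\end{lemma}

\begin{proof}
Otherwise we may choose, for each such extension, a strategy on $[s_{k+1},0]$ that holds the payoff to at most $c$.
Play $\beta\circ\hat\ba$ on $I_k$, and then the strategy chosen for the resulting extension.
This is a non-anticipative strategy on $[s_k,0]$ that holds the payoff to at most $c$, so $\by$ is not good.
\end{proof}

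For additive systems we will drive the guide with a quantized copy of the disturbance.
The copy must remain in $\B$, which may have infinitely many extreme points.
Rounding every block to accuracy $1/m$ would cost an extra factor of $\ln m$.
We avoid this by combining error feedback (see, e.g., \cite{Adler}) with a packing by Macbeath regions \cite{ELR}, and by counting the output sequences backwards in time.

\begin{lemma}[Causal quantization in a convex set]\label{lem:quant}
Let $\B\subseteq\R^q$ be non-empty, compact, and convex.
There is a map $(w_0,\dots,w_{m-1})\mapsto(\hat b_0,\dots,\hat b_{m-1})$ from $\B^m$ to itself, taking at most $51^{qm}$ values, such that $\hat b_k$ depends only on $w_0,\dots,w_{k-1}$ and
\begin{equation}\label{eq:quant}
\sum_{j<k}(w_j-\hat b_j)\in2(\B-\B)\quad\text{for all }k\le m.
\end{equation}
\end{lemma}

\begin{proof}
The case of a single point is trivial.
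By passing to the affine hull, we may assume that $\B$ has interior points.
For an interior point $u$ let
\[
K(u):=(\B-u)\cap(u-\B),\qquad Q(u):=u+\tfrac15K(u).
\]
Then $K(u)$ is a symmetric convex body and $Q(u)\subseteq\B$.
If $u'-u\in\theta K(u)$ with $0\le\theta<1$, convexity gives
\[
(1-\theta)(\B-u)\subseteq\B-u'\subseteq(1+\theta)(\B-u).
\]
Hence $u'$ is interior and
\begin{equation}\label{eq:mac}
(1-\theta)K(u)\subseteq K(u')\subseteq(1+\theta)K(u).
\end{equation}

Choose a maximal set $P$ of interior points whose regions $Q(p)$ are pairwise disjoint.
For each interior $u$, fix $\pi(u)\in P$ whose region meets $Q(u)$.
Applying \eqref{eq:mac} at a common point of the two regions gives
\begin{equation}\label{eq:net}
\begin{gathered}
\tfrac23K(u)\subseteq K(\pi(u))\subseteq\tfrac32K(u),\\
u-\pi(u)\in\tfrac15K(u)+\tfrac15K(\pi(u))\subseteq\tfrac12K(u).
\end{gathered}
\end{equation}
We have $\vol K(u)=\vol\{z\in\B\mid 2u-z\in\B\}$, and by Fubini's theorem its average over $u\in\B$ is $2^{-q}\vol\B$.
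Choose an interior $u_0$ at which it is at least this average.
Then \eqref{eq:net} gives
\begin{equation}\label{eq:start}
\vol Q(\pi(u_0))\ge15^{-q}\vol\B.
\end{equation}

Define recursively
\[
\hat b_k:=\pi(u_k),\quad z_k:=2u_k-\hat b_k,\quad u_{k+1}:=\tfrac12(z_k+w_k).
\]
By \eqref{eq:mac} and \eqref{eq:net}, $z_k$ is interior and $K(u_k)\subseteq2K(z_k)$.
Thus $u_{k+1}$ is interior as well.
The sum in \eqref{eq:quant} telescopes to $2(u_k-u_0)$, which proves \eqref{eq:quant}.

It remains to count the outputs.
Write $K':=K(u_{k+1})$.
Since $u_{k+1}$ is the midpoint of $z_k$ and a point of $\B$, we have $z_k-u_{k+1}\in K'$ and $K(z_k)\subseteq2K'$.
In particular $K(u_k)\subseteq4K'$.
Using \eqref{eq:net} and $\hat b_k-z_k=2(\hat b_k-u_k)$, we find
\begin{align*}
Q(\hat b_k)-\hat b_{k+1}
&=\tfrac15K(\hat b_k)+(\hat b_k-z_k)\\
&\qquad+(z_k-u_{k+1})+(u_{k+1}-\hat b_{k+1})\\
&\subseteq\big(\tfrac65+4+1+\tfrac12\big)K'
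\subseteq\tfrac{51}5K(\hat b_{k+1}).
\end{align*}
Consider all the outputs that can immediately precede a given $p\in P$.
Their regions are disjoint, so the last inclusion bounds their total volume by $51^q\vol Q(p)$.
By induction from \eqref{eq:start}, the number of possible sequences $(\hat b_0,\dots,\hat b_k)$ that end at $p$ is at most
\[
51^{q(k+1)}\,\frac{\vol Q(p)}{\vol\B}.
\]
Taking $k=m-1$ and summing over the disjoint regions $Q(p)\subseteq\B$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In each case we construct a safe sampled law with $m$ blocks and at most $e^{4dm}$ signals in its range.
Lemma \ref{lem:search} then gives \eqref{eq:upper}, because
\[
\min\Big\{\frac{dm}{d},\frac{4dm}{\ln(W+1)}\Big\}\le\frac{5dm}{d+\ln W}.
\]
Along with the true trajectory $\bx$, the law builds a good trajectory $\by$.
We will show that $\bz:=\bx-\by$ satisfies $\|\bz\|_\infty\le c$.
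Safety then follows from $J[\bx]\ge J[\by]-c>0$.

(i) We use extremal aiming \cite{KS} with a rounded aiming direction.
Take $c:=v\rho\sqrt{12/m}<v$ and $\delta:=Mh$.
Fix a maximal $\delta$-separated set in $\R^n$, and a rounding map onto it that moves points by at most $\delta$.
At time $s_k$, round $\bz(s_k)$ to $p_k$ and put
\[
F_k(a,b):=p_k\cdot f(\by(s_k),a,b).
\]
Let $a_k$ minimize $\max_bF_k(a,b)$.
Let $\beta_k(a)$ be a maximizer of $F_k(a,\cdot)$ that is Borel in $a$; one exists because the maximizers form a non-empty, compact-valued map with closed graph.
Then
\begin{equation}\label{eq:aim}
F_k(a_k,b)\le F_k(a,\beta_k(a))\quad\text{for all }a\in\A,\ b\in\B.
\end{equation}
On $I_k$, apply the constant $a_k$ to the true system, and extend $\by$ by Lemma \ref{lem:guide} with $\beta_k$.

All of these choices can be made as functions of $p_0,\dots,p_k$, so they define a sampled law.
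The point $p_0$ is fixed, and $|p_{k+1}-p_k|\le4\delta$.
By comparing volumes, a ball of radius $4\delta$ contains at most $9^n$ points of a $\delta$-separated set.
The range thus has at most $9^{nm}\le e^{4nm}$ members.

For $s\in I_k$ let
\[
\Delta:=f(\by(s_k),a_k,\bb)-f(\by(s_k),\hat\ba,\beta_k\circ\hat\ba).
\]
Then $|\Delta|\le2M$, and $p_k\cdot\Delta\le0$ by \eqref{eq:aim}.
We also have $|\dot\bz-\Delta|\le L|\bz|+2L\delta$, $|\bz-p_k|\le3\delta$, and $|\bz|\le2M(s-t)$.
Consequently, for a.e.\ $s$,
\begin{align*}
\frac{d}{ds}|\bz|^2&\le2L|\bz|^2+4L\delta|\bz|+12M\delta\\
&\le2L|\bz|^2+12M\delta\,e^{2L(s-t)}.
\end{align*}
Integrating gives $|\bz|^2\le12M\delta Te^{2LT}=c^2$.

(ii) Take $c:=12v\rho/m<v$.
Let $w_k\in\B$ be the average of $\bb$ over $I_k$, apply Lemma \ref{lem:quant}, and let $\hat\bb:=\hat b_k$ on $I_k$.
Extend $\by$ over $I_k$ by Lemma \ref{lem:guide} with $\beta\equiv\hat b_k$, and apply the same control $\hat\ba$ to the true system.
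On $I_k$ this control can be chosen as a function of $\hat b_0,\dots,\hat b_k$.
We thus obtain a sampled law with at most $51^{qm}\le e^{4qm}$ signals.

By \eqref{eq:quant}, $\mathbf{e}(s):=\int_t^s(\bb-\hat\bb)$ lies in $3h(\B-\B)$ for all $s$.
For $b,b'\in\B$ we have
\[
E(y)(b-b')=f(y,a,b)-f(y,a,b').
\]
Hence, for each fixed $w\in3h(\B-\B)$, the path $s\mapsto E(\by(s))w$ is bounded by $6Mh$ and is $6LMh$-Lipschitz.
Integrating by parts, with $E$ restricted to the span of $\B-\B$, gives
\[
\Big|\int_t^sE(\by)\,\dot{\mathbf{e}}\,\Big|\le6Mh\,\big(1+L(s-t)\big).
\]
Since $\dot\bz=f(\bx,\hat\ba,\bb)-f(\by,\hat\ba,\bb)+E(\by)\dot{\mathbf{e}}$, it follows that
\[
|\bz(s)|+6Mh\le12Mh+L\int_t^s\big(|\bz|+6Mh\big).
\]
Gr\"onwall's inequality yields $|\bz|\le12Mhe^{LT}=c$.
\end{proof}

\end{document}
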